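# The Price of Time Limits in Discounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted objective has an infinite horizon, whereas the data used to learn it usually come in episodes of at most $T$ steps. Truncation biases Monte Carlo estimates, and the customary remedy is to bootstrap past the end of the episode. We determine what this remedy, or any other, must cost. For processes with $S\le T$ states, $A$ actions, discount factor $\gamma$ and absolute spectral gap at least $1-\beta$, we prove that the minimax sample complexity of both policy evaluation and policy optimization is $A\kappa/((1-\beta\gamma)\epsilon^2)$, up to logarithms and a polynomial in $S$. The price $\kappa$ of the time limit is explicit, and it has a phase transition at
$$T^\star=\min\left\{\frac{\log(1/\epsilon)}{1-\gamma},\ \frac{S}{1-\beta\gamma}\right\}.$$
Above $T^\star$ the price is at most $T/(T-T^\star)$. Below $T^\star$ it is $(\Theta(T^\star/T))^{S-1}$, and we identify its exact exponential rate. The main tool is a comparison theorem for the hitting times of arbitrary finite Markov chains.

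## 1 INTRODUCTION

In discounted Reinforcement Learning (RL), the quality of a policy $\mu$ is its normalized value
$$J^\mu=(1-\gamma)\,\mathbb E_\mu\Big[\sum_{t\ge0}\gamma^t r_t\Big].$$
*Policy evaluation* estimates this number and *policy optimization* maximizes it. The sum is infinite, but most environments interrupt an episode after $T$ steps and return the agent to the initial distribution.

Metelli, Mutti and Restelli (2023) asked how this discrepancy affects estimation. They modeled data collection through reset policies and singled out the quantity $1-\beta\gamma$, where $1-\beta$ is the absolute spectral gap. Their fixed-horizon estimators carry a truncation bias, and the estimator they recommend uses episodes of unbounded length. Their lower bound allows arbitrary resets, so it does not measure the effect of a time limit. Work on optimal truncation (Cui et al., 2020; Poiani et al., 2023) likewise assumes that some episodes can cover the whole horizon.

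The bias does not settle the question, since an algorithm that observes states can piece together transitions from different episodes. Pardo et al. (2018) advocate this under the name *partial-episode bootstrapping*, with empirical support. Its statistical cost is not covered by the minimax theory of discounted RL (Azar et al., 2013; Wang et al., 2023; Zurek and Chen, 2026), where any state can be sampled. The closest result we know is a lemma of Li, Wang and Yang (2021): quadrupling the horizon increases the visitation of a state by a factor of at most $\exp(O(S\log S))$. It gives neither the exponent nor a threshold.

This paper gives what is, to our knowledge, the first minimax characterization of tabular discounted RL under a time limit.

**Original Contributions** We provide:

- an explicit quantity $\kappa$, the *price of the time limit* (Section 3);
- a lower bound of order $A\kappa/((1-\beta\gamma)\epsilon^2)$ for every adaptive choice of actions, resets and estimator (Section 4);
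- a comparison theorem for hitting times, which needs no reversibility, and an algorithm that matches the lower bound for evaluation and optimization (Section 5);
- the critical episode length and the exact exponential rate below it (Section 6).

The two bounds differ by logarithms and a fixed polynomial in $S$, which we have not optimized. This gap does not affect the exponential rate. When $\kappa$ is bounded, we claim no improvement over known dependences on $S$.

## 2 PRELIMINARIES

**Notation** Unless stated otherwise, $S\ge2$, $A\ge1$, $T\ge S$, $\gamma\in[1/2,1)$, $\beta\in[0,1]$ and $\epsilon,\delta\in(0,1/8]$. We abbreviate
$$n=S-1,\qquad h=1-\gamma,\qquad b=\beta\gamma,\qquad g=1-\beta\gamma,$$
so that $g\ge\max\{h,1-\beta\}$. The letters $c,C$ denote positive universal constants, which may change between lines. We set $0^0=1$ and $z^\infty=0$ for $z<1$. The squared Hellinger distance is $\mathrm{He}^2(q,q')=\sum_i(\sqrt{q_i}-\sqrt{q_i'})^2$.

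**Markov Decision Processes** A *model* $M$ assigns to each of the $SA$ state-action pairs $(x,a)$ a joint law $M(\cdot|x,a)$ of a reward $r\in\{0,1\}$ and a next state $y$. Rewards in $[0,1]$ reduce to this case by randomized rounding. A *policy* $\mu$ maps states to actions and induces a kernel $P^\mu$.

The class $\mathfrak M_\beta$ consists of the models in which, for every $\mu$, the eigenvalues $1,\lambda_2,\dots,\lambda_S$ of $P^\mu$, counted with multiplicity, satisfy $|\lambda_i|\le\beta$ for $i\ge2$. In particular, $\mathfrak M_1$ contains every model.

**Hitting Times** Fix a kernel $P$ and an initial distribution $\nu$. The discounted distribution is $\pi_\gamma=h\sum_t\gamma^t\nu P^t$. For a set of states $B$, let $\tau_B=\inf\{t\ge0:X_t\in B\}$ and
$$w(B)=\mathbb E\,\gamma^{\tau_B},\qquad F(B)=\mathbb P(\tau_B\le T).$$
Thus $w(B)$ measures how much $B$ can matter to the objective, and $F(B)$ measures how often an episode sees it. We write $w(x)$ and $F(x)$ for singletons.

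Let $U_x(z)=\sum_tz^tP^t(x,x)$. Then
$$H_x(z):=(1-z)U_x(z)\ \text{ is non-increasing on }[0,1),\tag{1}$$
because $1/H_x(z)=\sum_{j\ge0}z^j\,\mathbb P_x(\text{no return to }x\text{ by time }j)$. The same holds for a chain killed on entering a set. Since $\pi_\gamma(x)=w(x)H_x(\gamma)$, we have
$$\tilde w(x):=\frac{\pi_\gamma(x)}{H_x(b)}\le w(x).\tag{2}$$

## 3 DISCOUNTED LEARNING UNDER A TIME LIMIT

### 3.1 Time-Limited Algorithms and PAC Requirement

A *$T$-limited algorithm* knows $\nu$ and the parameters above, but not the model. Each episode starts from a draw of $\nu$ and contains between $1$ and $T$ transitions. Actions and early resets may be randomized and may depend on the entire history.

**Definition 3.1 (PAC).** An algorithm is $(\epsilon,\delta,N)$-PAC if it uses at most $N$ transitions and, for every $M\in\mathfrak M_\beta$ and every $\nu$, returns with probability at least $1-\delta$:

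- when $A=1$ (evaluation), an estimate $\hat J$ with $|\hat J-J|\le\epsilon/2$;
- when $A\ge2$ (optimization), a policy $\hat\mu$ with $J^{\hat\mu}\ge\max_\mu J^\mu-\epsilon$.

We denote by $N^\star$ the least $N$ for which a $T$-limited PAC algorithm exists.

### 3.2 The Price of the Time Limit

The *ladder* with speed $p$ has states $0,\dots,n$. From $i<n$ it moves to $i+1$ with probability $p$ and otherwise stays. Its climbing time $\tau_p$ from $0$ to $n$ has
$$w_p:=\mathbb E\gamma^{\tau_p}=\Big(\frac{\gamma p}{1-\gamma+\gamma p}\Big)^{n},\qquad F_p:=\mathbb P(\tau_p\le T)=\mathbb P(\mathrm{Bin}(T,p)\ge n).$$
Both quantities increase with $p$.

**Definition 3.2 (Price).** Call $p$ *feasible* if $p\in[1-\beta,1]$ and $w_p\ge\epsilon$. The price of the time limit is
$$\kappa=\kappa_\beta(\epsilon)=\max\Big\{1,\ \max_{p\text{ feasible}}\frac{w_p^2}{F_p}\Big\},$$
with $\kappa=1$ if no $p$ is feasible.

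Feasibility says that the ladder mixes fast enough and that its top matters at accuracy $\epsilon$. The value of the top must then be learned to precision $\epsilon/w_p$, from a fraction $F_p$ of the episodes.

## 4 MINIMAX LOWER BOUND UNDER A TIME LIMIT

We state the lower bound and outline its construction. The complete proof is in Appendix A.1.

**Theorem 4.1 (Minimax Lower Bound).**
$$N^\star\ \ge\ \frac{c}{S^6}\cdot\frac{A\,\kappa}{(1-\beta\gamma)\,\epsilon^2}\,\log\frac1\delta .$$

*Proof Sketch.* Take a ladder that nearly attains $\kappa$, and hide at its top an action whose value is higher by about $\epsilon/w_p$. This can be done inside $\mathfrak M_\beta$ so that each use of the action yields information of order $g\epsilon^2/w_p^2$. No reset rule spends more than a fraction of order $F_p$ of its budget at the top. Both statements hold up to powers of $S$. ∎

Actions have no effect on the way up, so the difficulty is not one of exploration. When $g\le1/(12S^2)$, the reward in the hard instances is a known function of the state.

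**Remark 4.2 (Fewer Steps than States).** If $T<S$ and $\gamma^T>\epsilon$, then $N^\star=\infty$. Take $p=1$, start at $n-T$, and let the top be absorbing with unknown rewards in $\{0,1\}$. These rewards change the value by $\gamma^T$ and are never observed.

## 5 ANALYSIS OF AN OPTIMAL TIME-LIMITED ALGORITHM

To match Theorem 4.1, we must show that no chain hides an important set of states much better than a ladder does. The proofs for this section are in Appendix A.2.

### 5.1 Ladders Are Extremal

**Theorem 5.1 (Hitting Times – Comparison).** Consider any kernel on $S$ states, any initial distribution, and any nonempty set $B$.

1. The ratio $\mathbb P(\tau_B\le t)/\binom tn$ is non-increasing in $t\ge n$.
2. For every $p\in(0,1]$,
$$F(B)\ge\frac{w(B)-w_p}{2S^2}\min\Big\{1,\frac{F_p}{w_p}\Big\}.$$
3. If $|\lambda_i|\le\beta<1$ for $i\ge2$, and $p=1-\beta$, then every state $x$ satisfies
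$$F(x)\ge\frac{\tilde w(x)}{6S^3}\min\Big\{1,\frac{F_p}{w_p}\Big\}.$$

Part 1 is a discrete, cumulative counterpart of the steepest increase property of phase-type densities (Yao, 2002). Parts 2 and 3 are in the spirit of the theorem of Aldous and Shepp (1987) that the Erlang law is the least variable phase-type law. They compare exponentially small probabilities with only a polynomial loss.

The proof decomposes the hitting time by loop erasure, as Norris, Peres and Zhai (2014) do for reversible chains. Each component is a shifted compound Poisson variable, for which we show that the Chernoff bound is tight up to a factor $2S^2$.

### 5.2 The Algorithm

The algorithm follows the optimistic template of Jaksch et al. (2010). As in Bartlett and Tewari (2009), its confidence set is restricted to the known class.

> **Algorithm 1.** Given a budget $N$, set $\iota=\log(2SA(N+1)/\delta)$ and $\ell=(2S+1)\iota$. Repeat:
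>
> 1. From the counts $N_{xa}$ and empirical laws $\hat M$, form
> $$\mathcal C=\{M'\in\mathfrak M_\beta:\ N_{xa}\,\mathrm{He}^2(\hat M(\cdot|x,a),M'(\cdot|x,a))\le\ell\ \text{ for all }x,a\}.$$
> 2. Let $(\hat\mu,M_1)$ maximize the value over policies and models in $\mathcal C$. Let $M_2\in\mathcal C$ minimize the value of $\hat\mu$. Call these values $J_1$ and $J_2$.
> 3. If $J_1-J_2\le\epsilon$, return $\hat\mu$ and $\hat J=(J_1+J_2)/2$.
> 4. Otherwise, play $\hat\mu$ for one episode of length $\min\{T,\lceil2S/g\rceil\}$.
>
> If $\mathcal C$ is empty or the next episode would exceed the budget, return an arbitrary answer.

**Computational Properties** For $\beta=1$, the set $\mathcal C$ is a product of convex sets, and step 2 reduces to optimistic and robust dynamic programming (Iyengar, 2005). For $\beta<1$ the set is compact, so the optimizers exist, but we make no claim of computational efficiency.

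**Statistical Properties** The algorithm pays the same price as the lower bound.

**Theorem 5.2 (Minimax Upper Bound).** Algorithm 1 is $(\epsilon,\delta,N)$-PAC whenever $N\ge CS^{14}A\kappa\iota^2/(g\epsilon^2)$. Consequently,
$$N^\star\ \le\ CS^{14}\cdot\frac{A\,\kappa}{(1-\beta\gamma)\,\epsilon^2}\,\log^2\frac{SA\kappa}{(1-\beta\gamma)\epsilon\delta}.$$

Halving $\epsilon$ can multiply $\kappa$ by a factor exponential in $S$. The proof therefore cannot split the error into constant fractions in the usual way. It treats all poorly known states as one set, and loses only factors $1-1/S$ in the argument of $\kappa$.

## 6 THE CRITICAL EPISODE LENGTH

We now evaluate the price in terms of $T^\star=\min\{\log(1/\epsilon)/h,\ S/g\}$. The proof is in Appendix A.3.

**Theorem 6.1 (Price – Phase Transition).**

1. For every $\epsilon\in(0,1)$,
$$\Big(\frac{T^\star}{44\,T}\Big)^{S-1}\le\kappa\le\Big(1+\frac{2T^\star}{T}\Big)^{S-1}.$$
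Moreover, $\kappa\le T/(T-T^\star)$ if $T>T^\star$.
2. Fix $\epsilon$. Let $S\to\infty$, and let $\gamma,\beta,T$ vary so that $T/S\to\infty$ and $T/T^\star\to\rho\in(0,1)$. Then
$$\frac1S\log\kappa\ \longrightarrow\ \rho-1-\log\rho\ >0.$$

Together with Theorems 4.1 and 5.2, this has three consequences.

First, the truncation bias can always be removed when $T\ge S$. Since $T^\star\le S/g$, the price stays bounded as $\epsilon\to0$. A fixed episode length thus permits error $\widetilde O(N^{-1/2})$.

Second, bootstrapping cannot cheaply replace long episodes in the worst case. Take $\beta=1$ in the regime of part 2. Then $T^\star$ is asymptotically the length at which the Monte Carlo bias $\gamma^T$ equals $\epsilon$. Shortening episodes by any constant fraction of this length makes every algorithm exponentially expensive. For example, the common choice $T=1/(1-\gamma)$ with $\epsilon=0.01$ has price about $e^{0.74S}$.

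Third, mixing shortens the critical length exactly when $S/(1-\beta\gamma)<\log(1/\epsilon)/(1-\gamma)$. For fixed $\beta<1$, all our bounds stay finite as $\gamma\to1$, and the price tends to $1/\mathbb P(\mathrm{Bin}(T,1-\beta)\ge S-1)$.

## 7 CONCLUSIONS

A time limit multiplies the minimax sample complexity of discounted RL by an explicit factor, the same for evaluation and optimization. A ladder determines this factor, and a single critical length separates constant cost from exponential cost.

Three questions remain open: the optimal power of $S$ in the prefactor, an efficient algorithm that adapts to an unknown $\beta$, and the analogous price under function approximation.

## A PROOFS

Appendices A.3 and A.4 do not depend on Appendices A.1 and A.2. We use the following consequence of Theorem 6.1(1), valid for every $\epsilon\in(0,1)$:
$$T\ge2S/g\quad\Longrightarrow\quad\kappa_\beta(\epsilon)\le2.\tag{3}$$

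### A.1 Proofs of Section 4

**Proof of Theorem 4.1.**

**First step: Choice of the ladder.** Let $\epsilon^+=(1-1/S)^{-2}\epsilon\le1/2$ and $\kappa^+=\kappa_\beta(\epsilon^+)$. By Lemma A.1, $\kappa^+\ge e^{-4}\kappa$.

If $\kappa^+\le2$, take $p=g$, start every episode at state $n$, and put $w=1$.

If $\kappa^+>2$, then $T<2S/g$ by (3). Take a maximizer $p$ in the definition of $\kappa^+$, and lower it to $3ng$ if it is larger. At that value, $p\ge1-\beta$ and
$$w_p\ge e^{-nh/(\gamma p)}\ge e^{-2/3}>1/2.$$
Whether or not $p$ was lowered, we thus have $w_p\ge\epsilon^+$ and $w_p^2/F_p\ge\kappa^+/4$. Start every episode at state $0$, and put $w=w_p$.

In both cases, $1-\beta\le p\le3ng$. Define
$$\Delta=\frac{\epsilon}{(1-1/S)\,w}\le1-\frac1S,\qquad v_0=\frac{1-\Delta}2,\qquad v_1=\frac{1+\Delta}2 .$$
Then $\epsilon<w\Delta\le2\epsilon$, $v_0\ge1/(2S)$ and $v_0v_1\ge1/(4S)$.

**Second step: Construction of the models.** Below state $n$, every action follows the ladder and gives reward $0$. At state $n$, an action of *quality* $v\in\{v_0,v_1\}$ behaves as follows.

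- If $g>1/(12S^2)$, it stays at $n$ and gives a Bernoulli reward with mean $v$. We put $q(v)=0$.
- Otherwise it gives reward $1$, moves to $n-1$ with probability $q(v)=(p+h/\gamma)(1/v-1)$, and stays with the remaining probability. Here $p+h/\gamma\le3Sg$, so $p\le1/8$ and $q(v)\le6S^2g\le1/2$.

Under any policy, the eigenvalues are a simple eigenvalue $1$, the value $1-p$ repeated $n-1$ times, and $1-p-q(v)\in[0,\beta]$. So these models belong to $\mathfrak M_\beta$.

A policy using quality $v$ has value $v$ at state $n$. This is clear in the first construction. In the second, the Bellman equation with $q=q(v)$ is
$$V=h+\gamma(1-q)V+\gamma q\,\frac{\gamma p}{h+\gamma p}\,V,$$
and its solution is $V=(1+q/(p+h/\gamma))^{-1}=v$. The value from the initial state is therefore $wv$.

In model $M_0$, all actions have quality $v_0$. In model $M_a$, action $a$ has quality $v_1$ instead.

**Third step: Information.** Let $k$ be the KL divergence of one transition at $n$ under quality $v_0$ from one under quality $v_1$. We use the Bernoulli bound $\mathrm{kl}(s,t)\le(s-t)^2/(t(1-t))$. In the first construction, $k\le4S\Delta^2\le48S^3g\Delta^2$. In the second, writing $q_i=q(v_i)$,
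$$k\le2q_0\frac{(q_0-q_1)^2}{q_0q_1}=\frac{2q_0\Delta^2}{v_0^2v_1^2}\le192\,S^4g\Delta^2 .$$

Let $N_n$ be the number of transitions made from state $n$. We claim that
$$\mathbb E_0N_n\le28\,S^2Nw^2/\kappa^+.\tag{4}$$
This is trivial if $\kappa^+\le2$. Otherwise, the expected number of moves from $0$ to $1$ is at most $pN$. After the first such move, an episode reaches $n$ with conditional probability at most $\mathbb P(\mathrm{Bin}(T-1,p)\ge n-1)$, whatever the algorithm does. It then contributes at most $T$ to $N_n$. Hence, with $Z\sim\mathrm{Bin}(T,p)$,
$$\frac{\mathbb E_0N_n}N\le pT\,\mathbb P(\mathrm{Bin}(T-1,p)\ge n-1)=\mathbb E[Z;Z\ge n]\le(n+pT)F_p.$$
The last inequality follows by conditioning on the time of the $n$-th success. Since $pT\le6nS$ and $F_p\le4w^2/\kappa^+$, this proves (4).

Let $\mathbb P_a$ be the law of the whole interaction under $M_a$. The chain rule gives
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=k\,\mathbb E_0N_n\le CS^6g\epsilon^2N/\kappa.\tag{5}$$

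**Fourth step: Testing.** For $A=1$, let $E_a=\{|\hat J-wv_0|\le\epsilon/2\}$. For $A\ge2$, let $E_a=\{\hat\mu(n)\ne a\}$. Since $w\Delta>\epsilon$, a PAC algorithm has $\mathbb P_a(E_a)\le\delta$.

Moreover, $\mathbb P_0(E_a)\ge1/2$ for at least $A/2$ actions. For $A=1$ this follows from the PAC property. For $A\ge2$, at most one action is returned with probability above $1/2$. For each such $a$, data processing gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\ge\tfrac12\log\tfrac1\delta-\log2\ge\tfrac16\log\tfrac1\delta .$$
Comparing with (5) completes the proof. ∎

### A.2 Proofs of Section 5

**Proof of Theorem 5.1.** Decompose $\tau_B$ by Lemma A.2. Fix a component $\tau_\omega=k+W$, with generating function $\varphi$.

*Part 1.* For $t>n$, Lemma A.3(a) gives
$$\mathbb P(\tau_\omega\le t)\le\Big(1+\frac n{t-k}\Big)\mathbb P(\tau_\omega\le t-1)\le\frac t{t-n}\,\mathbb P(\tau_\omega\le t-1).$$
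Sum over the components and note that $t/(t-n)=\binom tn/\binom{t-1}n$.

For the other parts, let $\varphi_p(z)=\mathbb Ez^{\tau_p}=(pz/(1-(1-p)z))^n$. Lemma A.3(b) at $t=T-k$, and Markov's inequality for $\tau_p$, give
$$\mathbb P(\tau_\omega\le T)\ge\frac1{2S^2}\inf_{0<z\le1}z^{-T}\varphi(z),\qquad z^{-T}\varphi_p(z)\ge F_p.\tag{6}$$
For $z\ge\gamma$ we have $z^{-T}\varphi(z)\ge\varphi(\gamma)$. It remains to compare $\varphi$ with $\varphi_p$ on $(0,\gamma]$.

*Part 2.* Suppose that $\varphi(\gamma)\ge w_p$. The function $\psi(u)=\varphi(1/u)^{-1/n}$ is concave and non-decreasing, with $\psi(1)=1$. For the ladder, the corresponding function is $1+(u-1)/p$. Hence the slope $s$ of the chord of $\psi$ between $1$ and $u_0=1/\gamma$ lies in $[0,1/p]$. For $u\ge u_0$, concavity gives
$$\frac{\psi(u)}{\psi(u_0)}\le\frac{1+s(u-1)}{1+s(u_0-1)}\le\frac{1+(u-1)/p}{1+(u_0-1)/p}.$$
That is, $\varphi(z)/\varphi(\gamma)\ge\varphi_p(z)/w_p$ for $z\le\gamma$. By (6),
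$$\mathbb P(\tau_\omega\le T)\ge\frac{\varphi(\gamma)}{2S^2}\min\{1,F_p/w_p\}.$$
The components with $\varphi(\gamma)<w_p$ contribute at most $w_p$ to $w(B)$. Summing over the others proves the claim.

*Part 3.* Let $B=\{x\}$ and $\tilde w_\omega=\varphi(\gamma)H_x(\gamma)/H_x(b)$. Then $\tilde w_\omega\le\varphi(\gamma)$ and $\sum_\omega\alpha_\omega\tilde w_\omega=\tilde w(x)$.

By Cramer's rule, $U_x(z)=\det(I-zQ)/\det(I-zP)$, where $Q$ is $P$ with state $x$ removed. So $\varphi(z)U_x(z)$ is a constant multiple of $z^k\exp(\sum_ma'_mz^m/m)$, where
$$0\le a'_m=a_m+\operatorname{tr}P^m-\operatorname{tr}Q^m\le\operatorname{tr}P^m\le1+n\beta^m.$$
For $0<z\le\gamma$, it follows that
$$\frac{\varphi(z)H_x(z)}{\varphi(\gamma)H_x(\gamma)}\ge\Big(\frac z\gamma\cdot\frac{1-\beta\gamma}{1-\beta z}\Big)^n=\frac{\varphi_p(z)}{w_p}.\tag{7}$$

Let $z_0=1-Sg\le b$. For $z\in(0,\gamma]$ with $z\ge z_0$, we have $H_x(z)\le SH_x(b)$. If $z\ge b$ this follows from (1). If $z<b$ it follows from $1-z\le Sg$ and $U_x(z)\le U_x(b)$. On this range, (7) therefore gives $\varphi(z)\ge\tilde w_\omega\varphi_p(z)/(Sw_p)$.

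For $0<z<z_0$, we use $a_m\le n$, $1-z\le1-\beta z$ and $1-\beta z_0\le(S+1)g$ to obtain
$$\frac{\varphi(z)}{\varphi(z_0)}\ge\Big(\frac z{z_0}\cdot\frac{1-z_0}{1-z}\Big)^n\ge\Big(\frac S{S+1}\Big)^n\frac{\varphi_p(z)}{\varphi_p(z_0)}\ge\frac{\varphi_p(z)}{e\,\varphi_p(z_0)}.$$
Thus $\varphi(z)\ge\tilde w_\omega\varphi_p(z)/(eSw_p)$ on all of $(0,\gamma]$. Apply (6), sum over the components, and use $2e<6$. ∎

**Proof of Theorem 5.2.** By (3), we may assume $T\le\lceil2S/g\rceil$, at the cost of a factor $2$ in $\kappa$. Every episode then has length $T$. Since $b^T\le1/(1+gT)$,
$$\frac T{1-b^T}\le T+\frac1g\le\frac{3S}g.\tag{8}$$

**First step: Confidence sets.** The empirical law of $j$ independent draws from $q$ on $2S$ symbols satisfies
$$\mathbb P(j\,\mathrm{KL}(\hat q\|q)>\ell)\le(j+1)^{2S}e^{-\ell}$$
(Cover and Thomas, 2006, Theorem 11.2.1). Apply this to the successive outcomes of each pair, use $\mathrm{He}^2\le\mathrm{KL}$, and take a union bound over pairs and $j\le N$. With probability at least $1-\delta/2$, the true model always belongs to $\mathcal C$.

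On this event, $J_2\le J^{\hat\mu}\le\max_\mu J^\mu\le J_1$, so an answer returned in step 3 is correct. It remains to bound the number of episodes.

**Second step: An uncertain set that can be reached.** Consider an episode about to be played, with the true model in $\mathcal C$. All quantities below refer to the true chain under $\hat\mu$, and we write $N_x=N_{x\hat\mu(x)}$. By the triangle inequality, Lemma A.4 applies to $M_1$ and $M_2$ with $\varrho_x=8\ell/(N_x+1)$. Also, $J_1-J_2>\epsilon$.

With $\sigma_x=\sqrt{U_x(b)\varrho_x}$ as in that lemma, we claim that there are a nonempty set $B$ and a number $\bar w>0$ such that
$$\bar w\min\{1,\sigma_x\}\ge\frac\epsilon{24S^3}\ \text{ for all }x\in B,\qquad F(B)\ge\frac{\bar w^2}{220\,S^3\kappa}.\tag{9}$$

We start with a general bound. For any $B$ with $w(B)>0$, choose $p$ so that $w_p=\min\{(1-1/S)w(B),\gamma^n\}$. Either $p=1$ and $F_p=1$, or $w(B)\le2w_p$. In both cases, Theorem 5.1(2) gives
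$$w(B)^2/F(B)\le4S^3\max\{1,w_p^2/F_p\}.\tag{10}$$

*Case 1: $w_{1-\beta}<\epsilon$.* The constraint $p\ge1-\beta$ is inactive, so $\kappa=\kappa_1(\epsilon)$. Apply Lemma A.4(a) with $\eta=1/(6S^3)$.

If $w(B_\eta)\ge(1-1/S)\epsilon$, take $B=B_\eta$. Otherwise, some $x\notin B_\eta$ has $w(x)\sigma_x\ge\eta\epsilon$. This implies $w(x)\ge\epsilon$, and we take $B=\{x\}$.

Put $\bar w=w(B)\ge(1-1/S)\epsilon$. The first part of (9) holds in both cases. In (10), either $p=1$ or $w_p\ge(1-1/S)^2\epsilon$. By Lemma A.1, its right side is at most $4e^4S^3\kappa\le220S^3\kappa$.

*Case 2: $w_{1-\beta}\ge\epsilon$.* Now $\beta<1$, and every $p\in[1-\beta,1]$ is feasible. One of $J_1,J_2$ differs from the true value by more than $\epsilon/2$. Lemma A.4(b) with $\eta=1/(12S)$ then yields a state $x$ with
$$\tilde w(x)\min\{\eta,\sigma_x\}\ge\epsilon/(24S^3).$$
Take $B=\{x\}$ and $\bar w=\tilde w(x)\le w(x)$.

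If $w(x)\ge2w_{1-\beta}$, the $p$ in (10) is feasible, so $\bar w^2/F(x)\le4S^3\kappa$. Otherwise $\bar w\le2w_{1-\beta}$, and Theorem 5.1(3) gives $\bar w^2/F(x)\le12S^3\kappa$. This proves (9).

**Third step: Progress in one episode.** Let $N'_{xa}$ be the counts after the episode, and define
$$Y=\max_{x,a}\frac{N'_{xa}-N_{xa}}{N'_{xa}+1}\in[0,1].$$
Put $\Lambda=8\ell(24S^3\bar w/\epsilon)^2$. By (9), $\Lambda\ge2$ and $N_x+1\le\Lambda U_x(b)$ for $x\in B$.

Condition on $\tau_B=s<T$ and $X_s=x$. Let $\zeta$ be an independent variable with $\mathbb P(\zeta>j)=b^j$. Let $Z$ count the visits to $x$ at times $s+j$ with $0\le j<\min\{\zeta,T-s\}$. Each of these visits produces a sample.

The expected $b$-discounted number of visits to $x$ is at most $U_x(b)$ from every starting state. The Markov property therefore gives
$$\mathbb EZ=\sum_{j<T-s}b^jP^j(x,x)\ge(1-b^{T-s})U_x(b),\qquad\mathbb EZ^2\le2U_x(b)\,\mathbb EZ.$$
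By the Cauchy–Schwarz inequality and the concavity of $j\mapsto1-b^j$,
$$\mathbb E\frac Z{Z+N_x+1}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(Z+N_x+1)]}\ge\frac{1-b^{T-s}}{2\Lambda}\ge\frac{1-b^T}{2\Lambda}\cdot\frac{T-s}T.$$

By Theorem 5.1(1),
$$\mathbb E(T-\tau_B)_+=\sum_{t<T}\mathbb P(\tau_B\le t)\ge F(B)\frac{\binom T{n+1}}{\binom Tn}=F(B)\frac{T-n}S\ge\frac{TF(B)}{S^2}.$$
Since $Y\ge Z/(Z+N_x+1)$, these bounds and (9) give
$$\mathbb E[Y\mid\text{past}]\ge\frac{(1-b^T)F(B)}{2\Lambda S^2}\ge\frac{c\,(1-b^T)\,\epsilon^2}{S^{12}\,\iota\,\kappa}.\tag{11}$$

**Fourth step: Counting episodes.** In each episode, $\sum_{x,a}\log(N_{xa}+1)$ increases by at least $Y$. So the sum of $Y$ over all episodes is at most $SA\iota$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum(\frac12\mathbb E[Y\mid\text{past}]-Y)$ is a supermartingale. With probability at least $1-\delta/2$, we thus have
$$\sum\mathbb E[Y\mid\text{past}]\le2SA\iota+2\log(2/\delta)\le4SA\iota.$$
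On the two good events, (11) and (8) bound the number of transitions by $CS^{14}A\kappa\iota^2/(g\epsilon^2)$. If the constant in the theorem is large enough, the budget is never exhausted, and the algorithm stops in step 3. Solving the condition on $N$ gives the stated bound on $N^\star$. ∎

### A.3 Proofs of Section 6

**Proof of Theorem 6.1.** Write $L=\log(1/\epsilon)$.

*Upper bounds.* Let $p$ be feasible, and put $p'=h+\gamma p\ge g$. Since $\epsilon\le w_p=(1-h/p')^n\le e^{-nh/p'}$, we have $n/p'\le T^\star$. From
$$\mathbb P(\tau_p=t)=\tbinom{t-1}{n-1}p^n(1-p)^{t-n}\tag{12}$$
we get $F_p\ge\mathbb E[\gamma^{\tau_p};\tau_p\le T]=w_pF_{p'}$. Hence $w_p^2/F_p\le1/F_{p'}$.

Markov's inequality gives $F_{p'}\ge1-T^\star/T$, which proves the bound for $T>T^\star$. For the general bound, require a success in each of $n$ disjoint blocks of length $m=\lfloor T/n\rfloor\ge T/(2n)$. This gives
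$$F_{p'}\ge\big(1-(1-p')^m\big)^n\ge\Big(1+\frac1{p'm}\Big)^{-n}\ge\Big(1+\frac{2T^\star}T\Big)^{-n}.$$

*Lower bound.* The bound is trivial unless $T\le T^\star/2$, in which case $p=2S/T^\star\le1$. We have $p\ge2g\ge\max\{1-\beta,h/\gamma\}$ and $p\ge nh/(\gamma L)$. Therefore
$$w_p=(1+h/(\gamma p))^{-n}\ge\max\{2^{-n},\epsilon\},$$
and $p$ is feasible. Also, $F_p\le(eTp/n)^n\le(4eT/T^\star)^n$. The claim follows from $16e<44$.

*Exact rate.* The assumptions give $T^\star/S\to\infty$, so $Sh\to0$ and $g\to0$. The least feasible speed is
$$p_*=\max\Big\{1-\beta,\ \frac h{\gamma(e^{L/n}-1)}\Big\}\sim\max\Big\{g,\frac{Sh}L\Big\}=\frac S{T^\star},$$
where we used $0\le g-(1-\beta)\le h=o(Sh/L)$. By monotonicity, $\epsilon^2/F_{p_*}\le\kappa\le1/F_{p_*}$.

Since $Tp_*\sim\rho S$, eventually $p_*<n/T$. The Chernoff bound and Stirling's formula then give
$$-\log F_{p_*}=T\,\mathrm{kl}(n/T,p_*)+O(\log S).$$
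As $n/T\to0$, this equals $S(\rho-1-\log\rho)+o(S)$. ∎

### A.4 Technical Lemmas

**Lemma A.1 (Change of Accuracy).** For $0<\epsilon\le1/2$, we have $\kappa_\beta((1-1/S)\epsilon)\le e^2\kappa_\beta(\epsilon)$.

*Proof.* Let $p'$ be feasible for $(1-1/S)\epsilon$ but not for $\epsilon$. Increase it to the first $p$ at which $w_p=\epsilon$ or $p=1$. Along the way,
$$\frac{\mathrm d\log w_p}{\mathrm d\log p}=n(1-w_p^{1/n})\ge1-w_p\ge\frac12,$$
so $\log(p/p')\le2\log(S/n)\le2/n$. By (12), $F_p\le(p/p')^nF_{p'}\le e^2F_{p'}$. Therefore $w_{p'}^2/F_{p'}\le e^2w_p^2/F_p$. The last ratio $w_p^2/F_p$ is at most $\kappa_\beta(\epsilon)$, because either $p$ is feasible or $F_p=1$. ∎

The product formula in the next proof is the classical one for loop-erased walks (Lawler and Limic, 2010).

**Lemma A.2 (Loop Erasure).** Let $B\ne\emptyset$, and let $Q$ be the restriction of $P$ to the complement of $B$. There are finitely many weights $\alpha_\omega>0$ with $\sum\alpha_\omega\le1$, and finite random variables $\tau_\omega$, such that
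$$\mathbb P(\tau_B=t)=\sum_\omega\alpha_\omega\mathbb P(\tau_\omega=t)\quad\text{for all finite }t.$$
Each generating function $\varphi(z)=\mathbb Ez^{\tau_\omega}$ has the form
$$\varphi(z)=z^k\exp\Big(\sum_{m\ge1}\frac{a_m}m(z^m-1)\Big),\qquad0\le k\le n,\quad0\le a_m\le\operatorname{tr}Q^m\le n.$$
Moreover, $u\mapsto\varphi(1/u)^{-1/n}$ is concave on $[1,\infty)$.

*Proof.* On $\{\tau_B<\infty\}$, let $x_0=X_0$. While $x_i\notin B$, let $x_{i+1}$ be the state that follows the last visit to $x_i$ before $\tau_B$. This produces a path $\omega=(x_0,\dots,x_k)$ of distinct states, ending in $B$. Let $\alpha_\omega$ be its probability. When $\alpha_\omega>0$, let $\tau_\omega$ have the conditional law of $\tau_B$.

Let $Q_i$ be $Q$ with $x_0,\dots,x_{i-1}$ removed, and let $R_i(z)=\sum_{j\ge1}r_{ij}z^j$ be the generating function of the first return to $x_i$ under $Q_i$. A trajectory with erasure $\omega$ consists, for each $i<k$, of any number of such returns followed by the step to $x_{i+1}$. Hence
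$$\alpha_\omega\varphi(z)=\nu(x_0)\prod_{i<k}\frac{zP(x_i,x_{i+1})}{1-R_i(z)}.$$
The left side is positive and bounded, so $R_i(1)<1$.

By Cramer's rule, $1/(1-R_i(z))=\det(I-zQ_{i+1})/\det(I-zQ_i)$ for $z<1$. These ratios telescope. Expanding the logarithms of the determinants and using $\varphi(1)=1$ gives the stated form, with $a_m=\operatorname{tr}Q^m-\operatorname{tr}Q_k^m$.

Finally,
$$\frac1{\varphi(1/u)}=\prod_{i<k}\frac{u-\sum_jr_{ij}u^{1-j}}{1-R_i(1)}.$$
Each factor is positive and concave on $[1,\infty)$. After appending $n-k$ factors equal to $1$, the function $\varphi(1/u)^{-1/n}$ is a geometric mean of positive concave functions, and so is concave. ∎

**Lemma A.3 (Reverse Chernoff Bound).** Let $W$ be a finite nonnegative integer variable with $\mathbb Ez^W=\exp\sum_ma_m(z^m-1)/m$, where $0\le a_m\le n$. For every integer $t\ge1$:

(a) $\mathbb P(W\le t)\le(1+n/t)\,\mathbb P(W\le t-1)$;

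(b) $\mathbb P(W\le t)\ge\frac1{2S^2}\inf_{0<z\le1}z^{-t}\,\mathbb Ez^W$.

*Proof.* Let $q_s=\mathbb P(W=s)$. Differentiating the generating function gives
$$sq_s=\sum_{m=1}^sa_mq_{s-m},\tag{13}$$
which implies (a).

For (b), choose $z\in(0,1]$ with $\sum_ma_mz^m=t$ if possible, and $z=1$ otherwise. The tilted law $\tilde q_s=z^sq_s/\mathbb Ez^W$ has the same form, with coefficients $a_mz^m$. Its mean is $\sum_ma_mz^m\le t$. Put
$$\theta=\tilde{\mathbb P}(W\le t),\qquad\xi=\tilde{\mathbb E}(t-W)_+,\qquad R=\sum_{s\le t}z^{t-s}\tilde q_s.$$
Since $\mathbb P(W\le t)=R\,z^{-t}\,\mathbb Ez^W$, it suffices to show that $R\ge1/(2S^2)$.

By (a) for the tilted law, $\tilde{\mathbb P}(W\le t+j)\le e\theta$ for $0\le j\le t/n$. Because the tilted mean is at most $t$,
$$t\theta\ge\xi\ge\tilde{\mathbb E}(W-t)_+=\sum_{j\ge0}\tilde{\mathbb P}(W>t+j)\ge\frac tn(1-e\theta).$$
Thus $\theta\ge1/(n+e)$. If $z=1$, then $R=\theta$ and we are done.

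If $z<1$, the tilted mean equals $t$. Summing the tilted version of (13) over $s\le t$ gives
$$\xi=t\theta-\sum_{s\le t}s\tilde q_s=\sum_{s\le t}\tilde q_s\sum_{m>t-s}a_mz^m\le\frac{nR}{1-z}.$$
On the other hand, $z^j\ge1-j(1-z)$ gives $R\ge\theta-(1-z)\xi\ge\theta-nR$. Therefore $R\ge1/(S(n+e))\ge1/(2S^2)$. ∎

The last lemma combines an eigenvalue bound in the style of Seneta (1993) with a stopped version of the total variance argument of Azar et al. (2013).

**Lemma A.4 (Model Perturbation).** Fix a policy and suppress actions from the notation. Let $M$ have value $J$. Let $M_1,M_2\in\mathfrak M_\beta$ have values $J_1,J_2$ and satisfy $\mathrm{He}^2(M(\cdot|x),M_i(\cdot|x))\le\varrho_x$ for all $x$. With $U_x$, $w$ and $\tilde w$ computed under $M$, put
$$\sigma_x=\sqrt{U_x(b)\varrho_x},\qquad B_\eta=\{x:\sigma_x>\eta\},\qquad0<\eta\le\frac1{12S}.$$
Then:

(a) $|J_1-J_2|\le w(B_\eta)+6S\sum_{x\notin B_\eta}w(x)\sigma_x$;

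(b) $|J_i-J|\le\frac S\eta\sum_x\tilde w(x)\min\{\eta,\sigma_x\}$ for $i=1,2$.

*Proof.* Fix $i$. Let $P'$, $f$ and $v$ be the kernel, mean reward and normalized value function of $M_i$. Let $P$ be the kernel of $M$. Expectations are under $M$, and $\tau=\tau_{B_\eta}$.

**First step: Rescaling.** The matrix $G=(I-\gamma P')^{-1}$ satisfies $G(x,y)\le G(y,y)$ and $v=hGf$. Hence
$$v(x)-v(x')\le h\sum_y\big(G(y,y)-G(x',y)\big)=h\sum_{j\ge2}\frac1{1-\gamma\lambda_j(P')}\le\frac{nh}g.$$
So $u=(g/h)(v-\min v)$ takes values in $[0,n]$. Define the rescaled Bellman residual
$$\phi(x,r,y)=\frac gh\big(hr+\gamma v(y)-v(x)\big)=u(y)-u(x)+g\,(r-v(y)).$$
It satisfies $|\phi|\le S$ and has mean zero under $M_i(\cdot|x)$.

Let $d(x)$ and $s(x)$ be its mean and second moment under $M(\cdot|x)$. Pointwise,
$$|M-M_i|\le2\sqrt M\,\big|\sqrt M-\sqrt{M_i}\big|+\big(\sqrt M-\sqrt{M_i}\big)^2,$$
so the Cauchy–Schwarz inequality gives
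$$|d(x)|\le2\sqrt{s(x)\varrho_x}+S\varrho_x.\tag{14}$$

**Second step: Variance outside $B_\eta$.** For $x,y\notin B_\eta$, let
$$K(x,y)=\mathbb E_x\sum_{t<\tau}b^t\mathbf 1\{X_t=y\},\qquad K_y=K(y,y).$$
Then $K(x,y)\le K_y\le U_y(b)$. Define $m\ge0$ by $S^2m^2=\max_{x\notin B_\eta}K_xs(x)$. By (14),
$$K_y|d(y)|\le S(2m+\eta)\sigma_y\quad\text{for }y\notin B_\eta.$$

We have $(u(x)+\phi)^2\le u(y)^2+2gn+g^2\le b\,u(y)^2+gS^2$. Taking expectations,
$$s(x)\le b\,(Pu^2)(x)-u(x)^2+gS^2+2S|d(x)|.$$
Sum this inequality against $K(x_0,\cdot)$, where $x_0$ attains the maximum defining $m$. The first two terms telescope to at most $S^2\,\mathbb E_{x_0}b^\tau$. The third sums to $S^2(1-\mathbb E_{x_0}b^\tau)$. Hence
$$m^2\le1+2S\eta(2m+\eta)\le1+(2m+\eta)/6.$$
This forces $m\le5/4$, and so
$$K_y|d(y)|\le3S\sigma_y\quad\text{for }y\notin B_\eta.\tag{15}$$

**Third step: Proof of (a).** Telescoping the residuals up to time $\tau$ gives
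$$J_i=\mathbb E\sum_{t<\tau}h\gamma^tr_t+\mathbb E[\gamma^\tau v(X_\tau)]-\frac hg\,\mathbb E\sum_{t<\tau}\gamma^td(X_t).\tag{16}$$
The first term does not depend on $i$, and the second lies in $[0,w(B_\eta)]$. By the strong Markov property and (1) for the killed chain, every $x\notin B_\eta$ satisfies
$$\frac hg\,\mathbb E\sum_{t<\tau}\gamma^t\mathbf 1\{X_t=x\}\le w(x)K_x.$$
By (15), the last term of (16) has absolute value at most $3S\sum_{x\notin B_\eta}w(x)\sigma_x$. Subtracting the identities for $i=1,2$ proves (a).

**Fourth step: Proof of (b).** Define the probability vector $\nu_*=((1-\beta)\pi_\gamma+\beta h\nu)/g$. From $\pi_\gamma=h\nu+\gamma\pi_\gamma P$ we obtain $\pi_\gamma=g\nu_*+b\pi_\gamma P$. Thus $\pi_\gamma$ is the $b$-discounted distribution started from $\nu_*$, and (2) becomes $\tilde w(x)=\mathbb E_{\nu_*}b^{\tau_{\{x\}}}$.

Identity (16) without stopping gives
$$J-J_i=\frac{\pi_\gamma d}g=\mathbb E_{\nu_*}\sum_{t\ge0}b^td(X_t).$$
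Along every trajectory,
$$\sum_tb^t\phi(X_t,r_t,X_{t+1})=g\sum_tb^t\big(u(X_{t+1})+r_t-v(X_{t+1})\big)-u(X_0),$$
which lies in $[-S,S]$. Splitting the sum at $\tau$ and using (15), we obtain
$$|J-J_i|\le S\,\mathbb E_{\nu_*}b^\tau+\sum_{x\notin B_\eta}\tilde w(x)K_x|d(x)|\le S\sum_{x\in B_\eta}\tilde w(x)+3S\sum_{x\notin B_\eta}\tilde w(x)\sigma_x.$$
Since $3\le1/\eta$, this proves (b). ∎
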